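\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\L}{\Lambda}
\newcommand{\Sw}{{\rm(S$_\omega$)}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{conditionS}{Condition (S$_\omega$)}
\newtheorem*{conditionB}{Growth Condition (B)}
\numberwithin{equation}{section}

\begin{document}
\title{Causal character for the maximizers of a Lorentzian metric that is Osgood continuous in time only}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

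\begin{abstract}
We consider the problem of maximizing the length of causal curves for a continuous Lorentzian metric. We assume that the metric has a concave modulus of continuity $\omega$ along one timelike direction, and we impose no modulus in the other directions. If
\[\int_0^1\frac{dr}{\omega(r)}=+\infty,\]
then every maximizer is either timelike or null, and the push-up property holds. If moreover $\omega(r)/r^\alpha$ is nondecreasing for some $\alpha>0$, then maximizers of positive length are uniformly timelike and, in the globally hyperbolic case, the time separation is locally Lipschitz where it is positive. These properties were known for Lipschitz metrics. The threshold is exact: if the integral converges, all of them fail for a metric having the modulus $\omega$ in every variable.

The main step is a dichotomy for the optimal controls of a Bolza problem with an extended valued Lagrangian, whose radial derivative has a power type singularity at the boundary of a time dependent domain. There the Lagrangian need not be convex, and it is only Borel in the state and in the direction of the control.
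\end{abstract}

\section{Introduction}
The regularity of the minimizers of a one-dimensional variational problem depends much more on the behavior of the Lagrangian $\L(s,y,u)$ in the time $s$ than in the state $y$. For autonomous superlinear problems this was shown by Clarke -- Vinter \cite{CV}, Ambrosio -- Ascenzi -- Buttazzo \cite{AAB} and Dal Maso -- Frankowska \cite{DMF}. Following Clarke \cite{Clarke}, Bettiol -- Mariconda \cite{BM} assume a Lipschitz condition in $s$ alone, called Condition (S), together with a slow growth condition. They obtain uniform bounds for the optimal controls of a Bolza problem with Borel data. For real valued Lagrangians they deduce the local Lipschitz continuity of the value function.

When $\L$ is extended valued, the natural counterpart of boundedness is that the optimal control stays away from the boundary of the effective domain. In \cite[Theorem 4.1]{BM} an almost everywhere form of this property is among the assumptions. Moreover, Condition (S) compares $\L(s,y,u)$ with $\L(s',y,u)$ only when both are finite, so it does not control the motion of the domain. We ask here how irregular this motion may be before an optimal control can pass from the interior to the boundary.

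The main instance of the question comes from general relativity. There $-\L$ is the proper time element of a Lorentzian metric $g$, the boundary of the domain is the light cone, and the value function is the time separation $\tau$. Condition (S) fails in general, even for smooth $g$. The following is known.
\begin{itemize}
\item \emph{Locally Lipschitz metrics.} The push-up property holds (Chru\'sciel -- Grant \cite{CG}). Maximizers are either timelike or null (Graf -- Ling \cite{GL}). They solve the geodesic equation in the sense of Filippov, and the timelike ones are uniformly so (Lange -- Lytchak -- S\"amann \cite{LLS}). For the Lorentzian distance and comparison geometry in this class see Braun -- S\'alamo Candal \cite{BS}.
\item \emph{H\"older metrics.} For every exponent less than $1$, push-up may fail \cite{CG} and chronological futures need not be open \cite{GKSS}. Maximizers may be partly null and partly timelike \cite{KS}.
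\end{itemize}
For these reasons Lipschitz continuity is commonly regarded as the threshold for causality theory; see for instance \cite{KRSV}. We show that the threshold is the Osgood condition, and that it is needed in one direction only.

A \textbf{modulus} is a concave increasing homeomorphism $\omega$ of $[0,+\infty[$. We consider the conditions
\begin{equation}\tag{O}\label{O}
\int_0^1\frac{dr}{\omega(r)}=+\infty,
\end{equation}
\begin{equation}\tag{R}\label{R}
r\mapsto\omega(r)/r^{\alpha}\text{ is nondecreasing for some }\alpha>0.
\end{equation}
Both hold for moduli that behave near $0$ like $r$, $r\log\frac1r$ or $r\log\frac1r\log\log\frac1r$, suitably extended. We call $g$ \emph{$\omega$-continuous in time} if, in local coordinates with $\partial_s$ timelike and spacelike slices,
\begin{equation}\label{eq:gmod}
|g(s,y)-g(s',y)|\le C\omega(|s-s'|)+\Big|\int_s^{s'}\gamma\Big|
\end{equation}
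for some constant $C$ and some integrable $\gamma\ge 0$. The precise definitions are in \S~\ref{sect:spacetimes}.

\begin{theorem}[\textbf{The Osgood threshold}]\label{th:main}
Let $(M,g)$ be a continuous spacetime, with $g$ $\omega$-continuous in time. If $\omega$ satisfies \eqref{O}, then:
\begin{enumerate}
\item Every maximizer is either timelike or null.
\item The endpoints of any causal curve of positive length are joined by a uniformly timelike curve. In particular push-up holds and the chronological relation is open.
\end{enumerate}
If $\omega$ satisfies both \eqref{O} and \eqref{R}, then also:
\begin{enumerate}\setcounter{enumi}{2}
\item For every compact $\mathcal K\subset M$ and $\ell,\varepsilon>0$ there is $c>0$ such that $g(\xi',\xi')\le -c|\xi'|^2$ a.e.\ for every maximizer $\xi$ in $\mathcal K$ of Riemannian length at most $\ell$ and Lorentzian length at least $\varepsilon$.
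\item If $(M,g)$ is globally hyperbolic, then $\tau$ is Lipschitz near every point of $\{\tau>0\}$. For each $p\in M$, the function $f=\tau(p,\cdot)$ satisfies $g(\nabla f,\nabla f)=-1$ a.e.\ on $\{f>0\}$.
\end{enumerate}
Conversely, let $\omega$ violate \eqref{O} and let $n\ge1$. There is a globally hyperbolic metric on $\R^{1+n}$, whose coefficients have modulus $C\omega$ in all the variables, for which each of Claims 1 -- 4 is false.
\end{theorem}

All four claims thus apply to log-Lipschitz metrics, and hence to those with first derivatives locally in BMO and to those in the critical space $W^{2,n+1}_{\rm loc}$. They also apply to continuous metrics with $\partial_sg\in L^1_sL^\infty_y$, however rough in space.

Deformations in the time direction are already the basis of \cite{CG,GL}. When $\omega$ is linear and $\gamma=0$, Claims 1 and 2 are close to the arguments given there, and in general Claim 2 is a form of Osgood's uniqueness argument. The other claims meet two obstacles. First, the proof in \cite{GL} compares a gain of order $\sqrt\varepsilon$ on the null part of a curve with a loss of order $\varepsilon$ on its timelike part. Under \eqref{O}, a delay $\varepsilon$ may grow beyond every positive power of $\varepsilon$ while it is carried from one part to the other. Second, the geodesic equation used in \cite{LLS} has no meaning for our metrics.

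We proceed instead one level of the energy at a time. Lemma~\ref{lem:exchange} shows that two different levels cannot both fill a fixed fraction of a short interval. A curve that connects finite and infinite energy must then spend a definite time in each dyadic range of levels, and \eqref{O} says that these times have an infinite sum. We use only reparametrizations of time, as in \cite{AAB,DMF}, so the argument works for the control systems of \cite{BM}. This is Theorem~\ref{th:bolza}; Theorem~\ref{th:main} is proved in \S\S~\ref{sect:causal} -- \ref{sect:sharp}.

\section{Preliminaries}
\subsection{Basic setting and notation}
For $t_0\le t<T$ and $x\in\R^n$ we consider the problem
\begin{equation}\tag{P$_{t,x}$}
\min J_t(y,u):=\int_t^T\L(s,y(s),u(s))\,ds+G(y(T))
\end{equation}
over the pairs with $y\in W^{1,1}([t,T];\R^n)$, $u:[t,T]\to\R^m$ measurable, and
\begin{equation}\tag{D}\label{D}
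y'=b(y)u,\quad u\in\mathcal U\ \text{ a.e.},\qquad y(t)=x,\qquad y([t,T])\subset\mathcal S.
\end{equation}

\begin{basicass}\phantom{A}
\begin{itemize}
\item $\L:[t_0,T]\times\R^n\times\R^m\to\R\cup\{+\infty\}$ is Borel and bounded from below.
\item $b$ is a Borel map from $\R^n$ to the $n\times m$ matrices.
\item $\mathcal U\subset\R^m$ is a cone. The set $\mathcal S\subset\R^n$ and the function $G:\R^n\to\R\cup\{+\infty\}$ are arbitrary.
\end{itemize}
\end{basicass}
A pair is \textbf{admissible} if it satisfies \eqref{D} and has finite cost. It is \textbf{optimal} if it minimizes $J_t$ among the admissible pairs. We write $\Dom(\L)$ for the set of points of $[t_0,T]\times\mathcal S\times\mathcal U$ where $\L$ is finite, and $|E|$ for the Lebesgue measure of $E\subset\R$. We set
\[F(s,y,u;\mu):=\mu\,\L\Big(s,y,\frac u\mu\Big),\qquad\mu>0.\]
This is the running cost of a motion that is slowed down by the factor $\mu$.

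\subsection{Condition \Sw}
The next condition says that a displacement in time can be compensated by slowing down.

\begin{conditionS}
There is $\gamma\in L^1([t_0,T])$, $\gamma\ge0$, such that
\[F(s',y,u;\mu+w)\le F(s,y,u;\mu)\]
whenever $(s,y,u)\in\Dom(\L)$, $s'\in[t_0,T]$, $\mu\in[\frac12,\frac32]$ and
\[w\ge\omega(|s-s'|)+\Big|\int_s^{s'}\gamma\Big|.\]
\end{conditionS}
We write $\Gamma(I):=\int_I\gamma$. If \eqref{O} holds then, for every $c>0$,
\begin{equation}\label{eq:series}
\sum_{k\ge0}2^k\omega^{-1}(c2^{-k})=+\infty,\qquad \sum_{k\ge0}\frac{2^{-k}}{\omega(c2^{-k})}=+\infty.
\end{equation}
To see this, split the integral in \eqref{O} at the points $\omega^{-1}(c2^{-k})$, respectively $c2^{-k}$, and bound $1/\omega$ on each piece by its value at the left endpoint.

\subsection{Continuous spacetimes}\label{sect:spacetimes}
A \textbf{continuous spacetime} is a smooth manifold $M$ of dimension $n+1\ge2$ with a continuous, time oriented metric $g$ of signature $(-,+,\dots,+)$. We fix an auxiliary Riemannian metric, with norm $|\cdot|$ and distance $\dist$.

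A \textbf{causal curve} is a Lipschitz curve $\xi$, defined on a compact interval, whose derivative is a.e.\ a nonzero future directed causal vector. Its (Lorentzian) \textbf{length} is $\int\sqrt{-g(\xi',\xi')}$. It is called
\begin{itemize}
\item \textbf{timelike} if $g(\xi',\xi')<0$ a.e., and \textbf{null} if $g(\xi',\xi')=0$ a.e.;
\item \textbf{uniformly timelike} if $g(\xi',\xi')\le-c|\xi'|^2$ a.e.\ for some $c>0$;
\item a \textbf{maximizer} if no causal curve with the same endpoints is longer.
\end{itemize}
Subarcs of maximizers are maximizers. The \textbf{time separation} $\tau(p,q)$ is the supremum of the lengths of the causal curves from $p$ to $q$, or $0$ if there is none. We write $p\le q$ if there is such a curve or $p=q$. We write $p\ll q$ if there is a timelike one; this is the chronological relation. \textbf{Push-up} means that each of $p\le q\ll r$ and $p\ll q\le r$ implies $p\ll r$.

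The spacetime is \textbf{globally hyperbolic} if the sets $\{r:p\le r\le q\}$ are compact and the causal curves contained in any given compact set have bounded Riemannian length. In that case any two distinct points $p\le q$ are joined by a maximizer (S\"amann \cite{Sa}).

\begin{definition}
The metric $g$ is \textbf{$\omega$-continuous in time} if every point of $M$ is interior to a compact cylinder $[t_0,T]\times\mathcal S$ of a smooth chart $(s,y)$, with $\mathcal S$ a closed ball, on which $\partial_s$ is future directed timelike, the slices $\{s=\text{const}\}$ are spacelike, and the matrix of $g$ satisfies \eqref{eq:gmod}. We call such cylinders \textbf{adapted}. Both $C$ and $\gamma$ may depend on the cylinder.
\end{definition}

\begin{remark}
If $\gamma=0$, the requirement on the slices is no restriction. Replacing $s$ with $s+k\cdot y$ changes neither $\partial_s$ nor the form of \eqref{eq:gmod}. For a suitable $k\in\R^n$ the new slice is orthogonal to $\partial_s$ at the given point.
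\end{remark}

\section{Growth at the boundary of the domain}
\subsection{The Growth Condition (B)}
\begin{conditionB}
There are $\beta>0$ and $K\ge1$ with the following property. For every $(s,y,u)\in\Dom(\L)$ there is a $K$-Lipschitz function $z:[\frac12,\frac32]\to[0,1]$ such that
\begin{equation}\label{eq:B}
F(s,y,u;\mu_1)=F(s,y,u;\mu_2)+\int_{\mu_1}^{\mu_2}z(\mu)^{-\beta}\,d\mu
\end{equation}
for $\frac12\le\mu_1<\mu_2\le\frac32$. Here $0^{-\beta}=+\infty$ and the equality is in $\R\cup\{+\infty\}$. We set
\[\zeta(s,y,u):=z(1).\]
\end{conditionB}

\begin{remark}[\textbf{Interpretation of $\zeta$}]\label{rem:zeta}
The right derivative of $F(s,y,u;\cdot)$ at $1$ is $-\zeta^{-\beta}$. Thus $\zeta$ is the restriction of a Borel function. For smooth $\L$, the number $\zeta^{-\beta}$ is the energy $u\cdot\nabla_u\L-\L$ of the Du Bois-Reymond equation.

If $\zeta(s,y,u)\ge\kappa>0$, then $z\ge\kappa/2$ on $[1-\frac\kappa{2K},1]$. By \eqref{eq:B},
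\begin{equation}\label{eq:inside}
(s,y,ru)\in\Dom(\L)\qquad\text{for }1\le r\le1+\frac{\kappa}{2K}.
\end{equation}
In the terminology of \cite{BM}, the point is well-inside the domain in the radial direction.
\end{remark}

\begin{example}
Let $0<q<1$, and let $\rho(s,y,u)\ge0$ be Borel and positively homogeneous of degree one in $u$. Set $\L=-(1-\rho)^q$ if $\rho\le1$, and $\L=+\infty$ otherwise. With $X=\mu-\rho\ge0$ we have $F=-X^q\mu^{1-q}$. Condition (B) holds with $\beta=1-q$ and
\[z(\mu)=X\Big(\frac{\mu^q}{q\mu+(1-q)X}\Big)^{1/(1-q)},\]
extended by $0$ for $\mu<\rho$. Condition \Sw\ holds if $\rho(s',y,u)\le\rho(s,y,u)+\omega(|s-s'|)$ whenever $\rho(s,y,u)\le1$.
\end{example}

\subsection{Lorentzian Lagrangians}
On $[t_0,T]\times\mathcal S$, with $\mathcal S$ a Borel set, let
\[g=-a\,ds^2+2\,ds\,(\theta\cdot dy)+h(dy,dy)\]
have Borel coefficients that satisfy, for some $L\ge1$,
\begin{equation}\label{eq:ell}
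1\le a\le L,\qquad|\theta|\le L,\qquad L^{-1}|u|^2\le h(u,u)\le L|u|^2.
\end{equation}
On an adapted cylinder, \eqref{eq:ell} holds after multiplying $g$ by a positive constant. We have
\[Q(s,y,u;\mu):=-g\big((\mu,u),(\mu,u)\big)=a(\mu-\rho_+)(\mu+\rho_-),\]
where
\[\rho_\pm(s,y,u):=\frac{\sqrt{(\theta\cdot u)^2+a\,h(u,u)}\pm\theta\cdot u}{a}\ge0.\]
Define $\L_g(s,y,u):=-\sqrt{Q(s,y,u;1)}$ if $y\in\mathcal S$ and $\rho_+\le1$, and $\L_g:=+\infty$ otherwise.

\begin{proposition}[\textbf{$\L_g$ satisfies (B) and (S$_\omega$)}]\label{prop:lor}
Assume \eqref{eq:ell}. Then $\L_g$ is bounded from below and satisfies (B) with $\beta=\frac12$ and $K=8$. For some $C=C(L)$,
\begin{equation}\label{eq:zetaQ}
C^{-1}Q(s,y,u;1)\le\zeta(s,y,u)\le C\,Q(s,y,u;1)\quad\text{on }\Dom(\L_g).
\end{equation}
Assume also \eqref{eq:gmod}. After multiplying $\omega$ and $\gamma$ by a constant that depends only on $n$, $L$ and the constant in \eqref{eq:gmod}, Condition \Sw\ holds and
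\begin{equation}\label{eq:rho}
\rho_+(s',y,u)\le\rho_+(s,y,u)+\omega(|s-s'|)+\Big|\int_s^{s'}\gamma\Big|
\end{equation}
for all $(s,y,u)\in\Dom(\L_g)$ and $s'\in[t_0,T]$.
\end{proposition}

\begin{proof}
We have $\rho_\pm\le C|u|$ and $\rho_+\rho_-=h(u,u)/a\ge L^{-2}|u|^2$, so $\rho_+\ge|u|/C$. Hence $u$ and $\rho_-$ are bounded on $\Dom(\L_g)$, and so is $\L_g$.

Set $X=\mu-\rho_+$ and $Y=\mu+\rho_-$. Then $F=-\sqrt{aXY}$ if $X\ge0$, and $F=+\infty$ otherwise. Differentiating in $\mu$, we obtain \eqref{eq:B} with $\beta=\frac12$ and
\[z(\mu)=\frac{4XY}{a(X+Y)^2}\ \text{ if }X\ge0,\qquad z(\mu)=0\ \text{ if }X<0.\]
Clearly $0\le z\le1$. For $X>0$ and $\mu\ge\frac12$,
\[0\le z'(\mu)=\frac{4(Y-X)^2}{a(X+Y)^3}\le\frac4{X+Y}\le8.\]
At $\mu=1$ we have $1\le X+Y\le C$, which gives \eqref{eq:zetaQ}.

For bounded $u$, the numbers $\rho_\pm$ are uniformly Lipschitz functions of $(a,\theta,h)$ on the convex set \eqref{eq:ell}. Indeed, they are homogeneous in $u$, and the radicand is at least $1/L$ when $|u|=1$. Let $\Delta$ be the right-hand side of \eqref{eq:gmod}. When $s$ is replaced with $s'$, each of $a,\rho_+,\rho_-$ thus changes by at most $C'\Delta$. This yields \eqref{eq:rho}.

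To prove \Sw\ we may assume $X\ge0$. Let $\tilde a,\tilde X,\tilde Y$ be the values of $a,X,Y$ at $(s',y,u;\mu+w)$. If $w\ge C'\Delta$, then $\tilde X\ge X$ and, since $\tilde a\ge1$,
\[\tilde a\tilde Y\ge\tilde aY+(w-C'\Delta)\ge aY+w-C'\Delta(1+Y).\]
As $Y$ is bounded, $\tilde a\tilde X\tilde Y\ge aXY$ for all $w\ge C''\Delta$, with a suitable $C''$.
\end{proof}

\section{Uniform regularity for optimal pairs}
\begin{theorem}[\textbf{Dichotomy and uniform bound for optimal controls}]\label{th:bolza}
Assume that $\L$ satisfies (B) and \Sw, and that $\omega$ satisfies \eqref{O}. Let $(y_*,u_*)$ be optimal for (P$_{t,x}$), and set
\[\zeta_*(s):=\zeta(s,y_*(s),u_*(s)).\]
\begin{enumerate}
\item Either $\zeta_*=0$ a.e.\ or $\zeta_*>0$ a.e.\ on $[t,T]$.
\item Assume also \eqref{R}. Then $\zeta_*$ has a continuous representative, and for every $\varepsilon>0$ there is $\kappa>0$ such that
\[\max_{[t,T]}\zeta_*\ge\varepsilon\quad\Longrightarrow\quad\min_{[t,T]}\zeta_*\ge\kappa.\]
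The number $\kappa$ depends only on $\varepsilon,\omega,\beta,K$ and on an upper bound for $T-t_0+\|\gamma\|_1$.
\end{enumerate}
\end{theorem}

\begin{remark}
In Claim 2, $\kappa$ does not depend on $t,x,b,G,\mathcal U$ or $\mathcal S$. Hence the optimal pairs with $\max\zeta_*\ge\varepsilon$ have uniformly bounded energy, and are uniformly well-inside the domain in the sense of \eqref{eq:inside}.

By Proposition~\ref{prop:lor}, the theorem applies to metrics satisfying \eqref{eq:gmod} and \eqref{eq:ell} that are only Borel in space, in the presence of arbitrary time independent obstacles. Constraints $y'=b(y)u$ are included by taking $\L(s,y,u)=\L_g(s,y,b(y)u)$.
\end{remark}

The proof rests on two lemmas. In both, $\L$ satisfies (B) and \Sw, and $(y_*,u_*)$ is optimal.

\begin{lemma}[\textbf{Exchange of time between two levels}]\label{lem:exchange}
There is $C_0=C_0(\beta,K)$ with the following property. Let $I\subset[t,T]$ be a compact interval of positive length, and let $0\le\lambda_1<\lambda_2\le1$. If both sets $I\cap\{\zeta_*\le\lambda_1\}$ and $I\cap\{\zeta_*\ge\lambda_2\}$ have measure at least $|I|/6$, then
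\begin{equation}\label{eq:exchange}
\lambda_2-\lambda_1\le C_0\Big(\sqrt{\lambda_2\,\omega(\lambda_2|I|)}+\lambda_2\,\Gamma(I)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $E_1\subset I\cap\{\zeta_*\le\lambda_1\}$ and $E_2\subset I\cap\{\zeta_*\ge\lambda_2\}$, both of measure $|I|/6$. Set
\[d:=\lambda_2-\lambda_1,\qquad\sigma:=\frac d{\lambda_2}\le1,\qquad\eta:=\frac d{8K}\le\frac18,\qquad\delta:=\eta|I|,\]
and
\[w(s):=\omega(\delta)+\Gamma\big(I\cap[s-\delta,s+\delta]\big),\qquad\bar w:=\frac1{|E_2|}\int_Iw.\]
By Fubini's theorem $\int_Iw\le\omega(\delta)|I|+2\delta\,\Gamma(I)$. Therefore
\begin{equation}\label{eq:wbar}
\bar w\le6\,\omega(\delta)+12\,\eta\,\Gamma(I).
\end{equation}

\noindent\emph{Claim: $\bar w\ge c\,\eta\,\sigma$, where $c:=\min\{1,\beta/5\}$.}
We may assume that $\bar w<\eta$. We slow down on $E_1$, speed up on $E_2$, and use $w$ to compensate for the displacement in time. For $s\in I$ let
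\[\mu(s):=1+\eta\,1_{E_1}(s)-(\eta+\bar w)\,1_{E_2}(s),\qquad\Phi(s):=s+\int_{\min I}^s(\mu+w-1).\]
Then $\frac34\le\mu\le\frac98$. The nonnegative functions $\eta1_{E_1}+w$ and $(\eta+\bar w)1_{E_2}$ have the same integral over $I$, namely $(\eta+\bar w)|I|/6\le\delta$. Hence $\Phi$ is an increasing bi-Lipschitz map of $I$ onto itself, and $|\Phi(s)-s|\le\delta$.

Extend $\Phi$ by the identity to $[t,T]$ and define
\[y:=y_*\circ\Phi^{-1},\qquad u:=\frac{u_*}{\Phi'}\circ\Phi^{-1}.\]
This pair satisfies \eqref{D}, because the dynamics is linear in $u$, the set $\mathcal U$ is a cone, and $y$ has the same image as $y_*$. Moreover $y(T)=y_*(T)$. On $I$ we have $\Phi'=\mu+w$ and
\[w(s)\ge\omega(|\Phi(s)-s|)+\Big|\int_s^{\Phi(s)}\gamma\Big|.\]
Write $F_s(\mu):=F(s,y_*(s),u_*(s);\mu)$. A change of variables and \Sw\ give
\begin{equation}\label{eq:cost}
\int_I\L(s,y,u)\,ds=\int_IF\big(\Phi(s),y_*(s),u_*(s);\Phi'(s)\big)\,ds\le\int_IF_s(\mu(s))\,ds.
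\end{equation}

We now use (B). For $s\in E_1$ we have $z\le\lambda_1+K\eta\le\lambda_2-d/2$ on $[1,1+\eta]$, so that
\[F_s(1+\eta)\le F_s(1)-\eta\,(\lambda_2-d/2)^{-\beta}.\]
For $s\in E_2$ we have $z\ge\lambda_2-2K\eta=\lambda_2-d/4$ on $[1-2\eta,1]$, so that
\[F_s(1-\eta-\bar w)\le F_s(1)+(\eta+\bar w)(\lambda_2-d/4)^{-\beta}.\]
In particular $(y,u)$ is admissible. By optimality, the left-hand side of \eqref{eq:cost} is at least $\int_IF_s(1)\,ds$. Since $|E_1|=|E_2|$, we obtain
\[1+\frac{\bar w}\eta\ge\Big(\frac{1-\sigma/4}{1-\sigma/2}\Big)^\beta\ge\Big(1+\frac\sigma4\Big)^\beta\ge1+\beta\log\Big(1+\frac\sigma4\Big)\ge1+\frac{\beta\sigma}5.\]
This proves the claim.

By the claim and \eqref{eq:wbar}, either $c\sigma\le24\,\Gamma(I)$ or $c\eta\sigma\le12\,\omega(\delta)$. In the first case $d\le(24/c)\lambda_2\Gamma(I)$. In the second case, since $\eta\sigma=d^2/(8K\lambda_2)$ and $\delta\le\lambda_2|I|$, we get $d^2\le(96K/c)\,\lambda_2\,\omega(\lambda_2|I|)$.
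\end{proof}

The next lemma passes from sets to points. Summing oscillations over dyadic scales goes back to Campanato and Spanne \cite{Sp}, and the use of medians to John and Str\"omberg \cite{St}.

\begin{lemma}[\textbf{Continuity of $\zeta_*$}]\label{lem:cont}
Assume \eqref{R}. Then $\zeta_*$ has a continuous representative. There is $C_1=C_1(\alpha,\beta,K)$ such that, if $\zeta_*\le\lambda$ on $I=[s_1,s_2]\subset[t,T]$, then
\begin{equation}\label{eq:cont}
|\zeta_*(s_2)-\zeta_*(s_1)|\le C_1\Big(\sqrt{\lambda\,\omega(\lambda|I|)}+\lambda\,\Gamma(I)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $s_1<s_2$ are Lebesgue points of $\zeta_*$, and that $\zeta_*\le\lambda$ a.e.\ on $I$. For $k\ge0$ let
\[J_k:=\big[s_2-2^{-k-1}|I|,\ s_2-2^{-k-2}|I|\big],\]
and let $J_{-k-1}$ be its reflection about the midpoint of $I$. For $k\in\mathbb Z$ let $m_k\in[0,\lambda]$ be a median of $\zeta_*$ on $J_k$. This means that each of the sets $\{\zeta_*\le m_k\}$ and $\{\zeta_*\ge m_k\}$ covers at least half of $J_k$.

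Each of $J_k$ and $J_{k+1}$ covers at least one third of the interval $I_k:=J_k\cup J_{k+1}$. Lemma~\ref{lem:exchange} and \eqref{R} therefore give
\[|m_{k+1}-m_k|\le C_0\Big(\big(|I_k|/|I|\big)^{\alpha/2}\sqrt{\lambda\,\omega(\lambda|I|)}+\lambda\,\Gamma(I_k)\Big).\]
The ratios $|I_k|/|I|$ decay geometrically as $k\to\pm\infty$, and $\sum_k\Gamma(I_k)\le2\Gamma(I)$. Since $s_1$ and $s_2$ are Lebesgue points, $m_k$ tends to $\zeta_*(s_2)$ as $k\to+\infty$ and to $\zeta_*(s_1)$ as $k\to-\infty$. Summing over $k$ yields \eqref{eq:cont}.

The case $\lambda=1$ shows that $\zeta_*$ is uniformly continuous on the set of its Lebesgue points. So it has a continuous representative. We obtain \eqref{eq:cont} for every $I$ by approximating $I$ from inside.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bolza}]
1) Suppose that, for some $\varepsilon\in\,]0,1]$, both $\{\zeta_*=0\}$ and $\{\zeta_*\ge\varepsilon\}$ have positive measure. By the Lebesgue density theorem there is $r_*>0$ such that, for every $r\le r_*$, each of the two sets covers more than half of some subinterval of $[t,T]$ of length $r$. We may also assume that $C_0\Gamma(I)\le\frac18$ whenever $|I|\le r_*$.

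For $k\ge0$ set
\[\lambda_k:=2^{-k}\varepsilon,\qquad r_k:=\min\Big\{r_*,\ \frac1{\lambda_k}\,\omega^{-1}\Big(\frac{\lambda_k}{(8C_0)^2}\Big)\Big\}.\]
As an interval $I$ of length $r_k$ slides along $[t,T]$, the difference
\[\big|I\cap\{\zeta_*\le\lambda_k/2\}\big|-\big|I\cap\{\zeta_*\ge\lambda_k\}\big|\]
varies continuously and takes both signs. So the two measures agree for some $I$. If their common value were at least $r_k/6$, Lemma~\ref{lem:exchange} would give $\lambda_k/2\le\lambda_k/8+\lambda_k/8$, which is false. Therefore
\[\big|\{\lambda_k/2<\zeta_*<\lambda_k\}\big|\ge\tfrac23\,r_k.\]
These subsets of $[t,T]$ are pairwise disjoint, whereas $\sum_kr_k=+\infty$ by \eqref{eq:series}. This is a contradiction.

2) By Lemma~\ref{lem:cont} we may assume that $\zeta_*$ is continuous. Let $\lambda_k=2^{-k}\varepsilon$, and suppose that $\max\zeta_*\ge\lambda_0$ and $\min\zeta_*\le\lambda_N$. For each $k<N$ there is an interval $I_k$ such that $\zeta_*$ takes the values $\lambda_k/2$ and $\lambda_k$ at its endpoints, and lies strictly between them in its interior. These interiors are pairwise disjoint. By \eqref{eq:cont} with $\lambda=\lambda_k$,
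\[\text{either}\quad\Gamma(I_k)\ge\frac1{4C_1}\quad\text{or}\quad\omega(\lambda_k|I_k|)\ge\frac{\lambda_k}{(4C_1)^2}.\]
Consequently
\[\sum_{k=0}^{N-1}\min\Big\{\frac1{4C_1},\ \frac1{\lambda_k}\,\omega^{-1}\Big(\frac{\lambda_k}{(4C_1)^2}\Big)\Big\}\le T-t_0+\|\gamma\|_1.\]
By \eqref{eq:series} this fails for some $N$ that depends only on the quantities in the statement. We take $\kappa:=\lambda_N$ for this $N$.
\end{proof}

\section{Causal character and push-up}\label{sect:causal}
In an adapted cylinder, a causal curve can be written as $s\mapsto(s,y(s))$. The change of parameter from Riemannian arclength to $s$ is bi-Lipschitz, with a constant depending only on the cylinder. Up to the normalization of $g$ in \eqref{eq:ell}, the length of the curve is $-\int\L_g(s,y,y')\,ds$.

A maximizer contained in the cylinder is therefore optimal for a problem (P$_{t,x}$). Here $\L=\L_g$, $b$ is the identity matrix, $\mathcal U=\R^n$, and $G$ is $0$ at the final point and $+\infty$ elsewhere. Conditions \eqref{O} and \eqref{R} are preserved when $\omega$ is multiplied by a constant. So Theorem~\ref{th:bolza} applies, by Proposition~\ref{prop:lor}.

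\begin{proof}[Proof of Claims 1 and 3 of Theorem~\ref{th:main}]
Parametrize the maximizer $\xi$ by Riemannian arclength and set $\nu:=-g(\xi',\xi')$. By \eqref{eq:zetaQ}, the functions $\nu$ and $\zeta_*$ are comparable in each adapted cylinder.

By Claim 1 of Theorem~\ref{th:bolza}, every parameter value has a relative neighborhood on which either $\nu=0$ a.e.\ or $\nu>0$ a.e. The parameter interval is connected, so Claim 1 follows.

Assume now \eqref{R}. Cover $\mathcal K$ with the interiors of finitely many adapted cylinders. Choose $r>0$ such that every arc in $\mathcal K$ of Riemannian length at most $r$ lies in one of them. Claim 2 of Theorem~\ref{th:bolza} provides a positive function $\psi$ on $]0,+\infty[$, independent of $\xi$, with the following property. If $I$ is a parameter interval with $|I|\le r$, and $\nu\ge\varepsilon'$ on a non negligible subset of $I$, then $\nu\ge\psi(\varepsilon')$ a.e.\ on $I$.

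The bounds on the two lengths imply that $\nu\ge(\varepsilon/\ell)^2$ on a non negligible set. Starting from there, any parameter value is reached through at most $2\ell/r+2$ overlapping intervals of length at most $r$. Iterating $\psi$ along them gives Claim 3.
\end{proof}

\begin{lemma}[\textbf{Moving an endpoint}]\label{lem:end}
Let $\mathcal K\subset M$ be compact and let $c>0$. There are $A,d_0>0$ with the following property. Let $\xi:[0,\ell]\to\mathcal K$ be a causal curve with $|\xi'|=1$ and $g(\xi',\xi')\le-c$ a.e. If $0<d\le d_0$, $Ad\le\ell$ and $\dist(p,\xi(0))\le d$, then $p\ll\xi(Ad)$. The symmetric statement holds at the final point.
\end{lemma}

\begin{proof}
We work in one of finitely many charts. Let $\mathcal C$ be the intersection of the future timelike cones at the points of a small coordinate ball around $\xi(0)$. It is a convex cone. By the uniform continuity of $g$, we can choose the radius of this ball and $c',r_0>0$, independently of $\xi$, so that $\mathcal C$ contains the closed ball of center $\xi'(r)$ and radius $c'$ for a.e.\ $r\le r_0$.

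By convexity the same is true for the mean $(\xi(r)-\xi(0))/r$. If $r$ is small and the coordinate distance from $p$ to $\xi(0)$ is at most $c'r$, then $\xi(r)-p\in\mathcal C$. The segment from $p$ to $\xi(r)$ is then timelike.
\end{proof}

\begin{proof}[Proof of Claim 2 of Theorem~\ref{th:main}]
Consider first a causal curve $(s,y(s))$, $s\in[t,T]$, of positive length. Suppose that it lies in an adapted cylinder so short that \eqref{eq:rho} holds with $\|\gamma\|_1\le\frac18$. Set
\[e(s):=1-\rho_+(s,y(s),y'(s))\in[0,1],\]
\[w_\delta(s):=2\omega(\delta)+\Gamma\big([s-\delta,s+\delta]\cap[t,T]\big).\]
For every interval $J\subset[t,T]$ we have
\begin{equation}\label{eq:wdelta}
\int_Jw_\delta\le2\omega(\delta)|J|+\frac\delta4.
\end{equation}

The function $e$ has an interior Lebesgue point $s_*$ with $e(s_*)>0$. Let $J=[s_1,s_2]$ have center $s_*$ and length $4\delta/e(s_*)$. We fix $\delta>0$ so small that $J\subset\,]t,T[$ and
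\[\int_Je\ge2\delta,\qquad\int_Jw_\delta\le\frac\delta2.\]
Let $\delta_k:=2^{-k}\delta$. By \eqref{eq:series} we can split $[t,s_1]$ into finitely many intervals $J_N,\dots,J_3,J_2$, listed from left to right, with $|J_k|\le\delta_k/(8\omega(\delta_k))$.

Define $\varphi(t)=0$ and $\varphi'=w_{\delta_k}$ on $J_k$. By \eqref{eq:wdelta}, $\varphi$ increases by at most $\delta_k/2$ on $J_k$. Hence $0\le\varphi\le\delta_k$ on $J_k$, and $\varphi(s_1)\le\delta/4$. Proceed symmetrically on $[s_2,T]$, starting from $\varphi(T)=0$. On the corresponding intervals $\varphi'=w_{\delta_k}$ and $-\delta_k\le\varphi\le0$, and $\varphi(s_2)\ge-\delta/4$. Finally, on $J$ let
\[\varphi'=w_\delta-\vartheta e,\qquad\vartheta:=\frac{\varphi(s_1)-\varphi(s_2)+\int_Jw_\delta}{\int_Je}\in\Big[0,\frac12\Big].\]
Then $\varphi$ is Lipschitz on $[t,T]$, and $|\varphi|\le\delta=\delta_0$ on $J$.

The map $\Phi(s):=s+\varphi(s)$ fixes $t$ and $T$, and $\Phi'\ge\frac12$. On each of our finitely many intervals there is $k$ such that $|\varphi|\le\delta_k$ and $\Phi'\ge1-e+w_{\delta_k}$. There \eqref{eq:rho} gives
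\[\Phi'(s)-\rho_+\big(\Phi(s),y(s),y'(s)\big)\ge\omega(\delta_k)>0.\]
So the curve $(\Phi(s),y(s))$ is uniformly timelike, and it has the same endpoints as the given one.

In general, split the curve into finitely many arcs, each contained in the interior of a cylinder as above. Replace one arc of positive length with a uniformly timelike one. Then apply the construction to an adjacent arc, prolonged by a short piece of the curve just obtained, and continue in both directions. This proves the first assertion, which implies push-up. Applying Lemma~\ref{lem:end} at both ends shows that $\ll$ is open.
\end{proof}

\section{Lipschitz continuity of the value function}
\begin{proof}[Proof of Claim 4 of Theorem~\ref{th:main}]
Let $\tau(p,q)=2\varepsilon>0$. Choose points $p^-,q^+$ and neighborhoods $U$ of $p$ and $V$ of $q$ such that $p^-\ll p'$ and $q'\ll q^+$ for all $(p',q')\in U\times V$. Every causal curve from $U$ to $V$ lies in the compact set $\{r:p^-\le r\le q^+\}$, and these curves have bounded Riemannian length. By Claim 3, the maximizers from $U$ to $V$ of length at least $\varepsilon$ are uniformly timelike with a common constant. Their Riemannian lengths are also bounded away from $0$.

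Let $(p_1,q_1),(p_2,q_2)\in U\times V$ be distinct, with $\tau(p_1,q_1)\ge\varepsilon$. Set
\[d:=\dist(p_1,p_2)+\dist(q_1,q_2).\]
Let $\xi:[0,\ell]\to M$ be a maximizer from $p_1$ to $q_1$ with $|\xi'|=1$. If $d$ is below a fixed threshold, Lemma~\ref{lem:end} gives $p_2\ll\xi(Ad)$ and $\xi(\ell-Ad)\ll q_2$, with $2Ad<\ell$. The two discarded arcs of $\xi$ have total length at most $Cd$. Hence
\[\tau(p_2,q_2)\ge\tau(p_1,q_1)-Cd.\]
The function $\max\{\tau,\varepsilon\}$ thus satisfies the same inequality with no condition on $\tau(p_1,q_1)$. By symmetry it is Lipschitz near $(p,q)$. Its value at $(p,q)$ is $2\varepsilon$, so it agrees with $\tau$ nearby.

By Rademacher's theorem, $f=\tau(p,\cdot)$ is differentiable at a.e.\ point $q$ of $\{f>0\}$. Fix such a point and a chart around it. Write $\|v\|:=\sqrt{-g_q(v,v)}$ for future directed timelike $v$. Prolonging causal curves by the segment from $q$ to $q+rv$ and letting $r\to0^+$, we get $df_q(v)\ge\|v\|$.

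Now let $\xi:[0,\ell]\to M$ be a maximizer from $p$ to $q$ with $|\xi'|=1$, and let $v_r:=(q-\xi(\ell-r))/r$. The curve $\xi$ is uniformly timelike, $g$ is continuous, and $\|\cdot\|$ is concave on the future cone. Therefore, as $r\to0^+$,
\[f(q)-f(\xi(\ell-r))=\int_{\ell-r}^\ell\|\xi'\|+o(r)\le r\|v_r\|+o(r),\]
and $\|v_r\|$ stays bounded away from $0$. Any limit point $v$ of $v_r$ is thus timelike and satisfies $df_q(v)\le\|v\|$.

So the minimum of $df_q$ over the future directed unit timelike vectors is $1$. By the reverse Cauchy -- Schwarz inequality, this means that $g(\nabla f,\nabla f)=-1$ at $q$.
\end{proof}

\section{Necessity of the Osgood condition}\label{sect:sharp}
We use the example of Chru\'sciel -- Grant \cite{CG}, with $\omega$ in place of a power. For powers, the lack of a causal character was observed in \cite{KS}.

\begin{proof}[Proof of the last assertion of Theorem~\ref{th:main}]
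Assume that \eqref{O} fails. On $\R^{1+n}$ set $v:=s-y_1$ and $m(v):=\min\{\omega(|v|),\frac12\}$, and let
\[g:=-\big(ds-(1+m(v))\,dy_1\big)(ds+dy_1)+dy_2^2+\dots+dy_n^2.\]
The coefficients have modulus $C\omega$. The slices are spacelike, and $\partial_s$ is timelike; we take it to be future directed.

Causal curves parametrized by $s$ are equi-Lipschitz. The sets of admissible velocities are compact and convex and depend continuously on the point, so uniform limits of such curves are causal. Hence the spacetime is globally hyperbolic.

Along a causal curve we have $y_1'\le1/(1+m(v))$, that is,
\[v'\ge k(v):=\frac{m(v)}{1+m(v)}\ge0.\]
Since \eqref{O} fails, $\Theta(v):=\int_0^vdr/k(r)$ is finite for $v\ge0$. Where $v>0$ we have $(\Theta(v))'\ge1$ a.e. Set
\[T:=2\Theta(1),\qquad p:=0,\qquad q:=(T,T-1,0,\dots,0).\]
Then $v(p)=0$ and $v(q)=1$. On any causal curve from $p$ to $q$, the function $v$ is nondecreasing, and it is positive for a time at most $\Theta(1)=T/2$. Thus $v=0$ on $[0,T/2]$, and the curve is null there. In particular $p\not\ll q$.

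On the other hand, consider the curve with $y_2=\dots=y_n=0$ and
\[\Theta(v(s))=2\max\{s-\tfrac34T,\,0\}.\]
It joins $p$ to $q$ and satisfies $v'=2k(v)\le\frac23$. It is null on $[0,\frac34T]$ and timelike on $[\frac34T,T]$. So $\tau(p,q)>0$ and push-up fails, which disproves Claim 2.

A maximizer from $p$ to $q$ has positive length and is null on $[0,T/2]$. This disproves Claims 1 and 3.

Finally, let $p_\varepsilon:=(0,-\varepsilon,0,\dots,0)$ with $\varepsilon>0$. Along any causal curve from $p_\varepsilon$ we have $v>0$, hence $\Theta(v(T))\ge T>\Theta(1)$. Such a curve cannot reach $q$, so $\tau(p_\varepsilon,q)=0$. Therefore $\tau$ is discontinuous at $(p,q)$, and Claim 4 fails.
\end{proof}

\end{document}
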